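# Non-Universality of Sliding-Window Diffusion Models for Stationary Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model with a convolutional or patch-based denoiser can generate images of any size. As the receptive field grows, the denoising loss of the best such model tends to the unrestricted optimum. Convergence of the samples, uniformly in the image size, has been established only under decay conditions on the data. This paper asks whether the samples converge for every distribution that convolutional generators can approximate, and answers in the negative. We construct one such distribution with a binary channel on which the exact patch denoisers produce almost pure white noise. The failure holds for every patch size, for every way of averaging overlapping patches, and for both the stochastic and the deterministic sampler. In contrast, denoising on the cells of a fixed random partition recovers exactly the distributions that convolutional generators can approximate.

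## 1 Introduction

Textures and many physical fields are modelled by distributions that are invariant under translation. A convolutional neural network (CNN) applied to white noise has this symmetry, and a single network generates samples of every size (Jetchev et al., 2016; Jeffrey and Wandelt, 2026). The natural accuracy requirement for such a model is a small error per pixel that does not deteriorate as the image grows.

Diffusion models use a CNN differently. The network is trained to remove Gaussian noise and then serves as the drift of a differential equation (Ho et al., 2020; Song et al., 2021). On a large image, each pixel is predicted from a window around it, or from several overlapping windows. For a fixed image size, an exact denoiser that sees the whole image gives exact samples. For arbitrarily large images, a large window makes the excess loss per pixel as small as desired. One may therefore expect that enlarging the window recovers every distribution within the reach of convolutional generators.

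In this paper, we show that this expectation is false. To separate the effect of locality from estimation, optimization and discretization, we use exact conditional expectations, continuous time and the infinite lattice.

### 1.1 Related Works

**Convolutional and patch-based diffusion.** Kamb and Ganguli (2025) derived the optimal local and equivariant denoiser and used it to predict the outputs of trained convolutional models. Niedoba et al. (2025) modelled trained networks by aggregating patch posterior means. Bar-Tal et al. (2023) generate large images by averaging predictions from overlapping crops. At a fixed patch size, the population versions of these three rules belong to the class studied here.

**Convergence guarantees.** General sampling bounds involve the total score error (Chen et al., 2023), which for a fixed window grows with the number of pixels. Gottwald et al. (2025) control the localization error for log-concave distributions with a Markov structure. Hu et al. (2025) control it when conditional mutual information decays along the noising path. These conditions are sufficient. We know of no earlier result that decides whether any condition is needed beyond the existence of good convolutional generators.

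**Obstructions to diffusion sampling.** Ghio et al. (2024) and Montanari and Vu (2025) study distributions whose optimal denoiser is believed to be hard to compute. Our obstruction is unconditional and allows unlimited computation inside each window.

**Factors of i.i.d.** Equivariant images of independent noise are classical in ergodic theory (Ornstein and Weiss, 1987). Nam et al. (2022) constructed one for the Ising model on a tree by an infinite system of denoising diffusions. For finite-alphabet processes on $\mathbb Z$, every factor of i.i.d. is the limit, in Ornstein's distance, of its Markov approximations and of its independent block approximations (Shields, 1979, 1996). Sliding-window autoregression is thus universal in that setting. We show that sliding-window diffusion lacks the corresponding property.

### 1.2 Paper Organization and Our Contributions

Section 2 defines the fields that convolutional generators approximate. Section 3 introduces sliding-window samplers and states our main contribution, the separation theorem (Theorem 5). It gives a generatable field on which every such sampler is almost as inaccurate as coin tossing. Section 4 shows that a fixed random partition restores universality, by adapting the classical argument of almost block independence. Section 5 lists the remaining questions. The longer proofs are in the appendices.

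## 2 Stationary Fields and Convolutional Generators

### 2.1 Preliminaries

**Stationary fields.** We write $|\cdot|$ for the maximum norm, $e_1$ for the first unit vector, and $\Lambda_R=\{-R,\dots,R\}^d$. A field with $c$ channels is a random map $X:\mathbb Z^d\to\mathbb R^c$. It is stationary if its law is invariant under translations. For stationary laws with integrable pixels, the per-pixel Wasserstein distance is
$$\bar d(\mu,\nu)=\inf \mathbb E|X_0-X'_0|,$$
where the infimum is over jointly stationary pairs with $X\sim\mu$ and $X'\sim\nu$. This is a metric (Gray et al., 1975), and convergence in it implies convergence of the law of every finite window. We also write fields in place of their laws. The law of independent uniform signs is denoted by $\mathsf w$.

**Equivariant maps.** A translation-equivariant map $F$ is determined by its value at the origin, $F_0[x]=F[x](0)$, through
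$$F[x](v)=F_0[x(v+\cdot)].\tag{1}$$
Every $F_0$ defines an equivariant map in this way. If $F_0$ is a fully-connected network that reads a finite window, then $F$ is a CNN: its first layer is a convolution and the others are $1\times1$ convolutions. These facts are the lattice case of the correspondence and the conversion in Kumagai and Sannai (2020).

### 2.2 Generatable Fields

Let $\zeta$ be a field of independent standard Gaussians.

**Definition 1 (Generatable Field).** A stationary field is *generatable* if it is a $\bar d$-limit of fields $\Phi[\zeta]$, where $\Phi$ ranges over ReLU CNNs with finitely supported filters. It is a *factor of i.i.d.* if it has the law of $F[\zeta]$ for a measurable equivariant $F$.

One Gaussian variable encodes countably many independent variables, so a factor of i.i.d. may use any countable supply of them at each site.

**Proposition 2.** *Every factor of i.i.d. with integrable pixels is generatable.*

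The proof is in Appendix A.

## 3 Convolutional Diffusion Models

### 3.1 Optimal Denoisers

We parameterize noise by the signal-to-noise ratio $t$ and put $Y_t=tX+W_t$, where $W$ consists of independent Brownian motions. This differs from the usual parameterizations by a rescaling and a change of time (Montanari, 2023). For a finite set $S$, the posterior law of $X|_S$ given $Y_t|_S=y$ is proportional to
$$\exp\big(\langle y,x\rangle-t\|x\|_2^2/2\big)\,\mathbb P(X|_S\in dx).$$
We denote its mean by $m_S(t,y)$. The Jacobian of $m_S$ in $y$ is the posterior covariance.

We call $X$ *regular* if $X_0$ has all exponential moments and, for each finite $S$, this covariance is bounded over $t\ge0$ and $y$. Fields with bounded pixels are regular.

**Proposition 3 (Optimal Convolutional Denoiser).** *Let $X$ be regular and stationary, and let $t>0$. Among equivariant maps $F$ with receptive field $\Lambda_R$, the loss $\mathbb E\|F[Y_t](v)-X_v\|_2^2$ has the almost everywhere unique minimizer given by $F_0[y]=m_{\Lambda_R}(t,y|_{\Lambda_R})(0)$. As $R\to\infty$, the minimum tends to the loss of $\mathbb E[X_0\mid Y_t]$.*

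*Proof.* By (1) and stationarity, the loss equals $\mathbb E\|F_0[Y_t]-X_0\|_2^2$. The conditional expectation minimizes it. The limit follows from martingale convergence in $L^2$. ∎

### 3.2 Sliding-Window Samplers

The two standard samplers with denoiser $b$ can be written together as
$$Z_t=B_t+(1-p)\int_0^t(t/s)^p\,b(s,Z_s)\,ds,\qquad p\in\{0,\tfrac12\}.\tag{2}$$
For $p=0$, the coordinates of $B$ are independent Brownian motions, and (2) is the reverse SDE $dZ=b\,dt+dB$. For $p=\frac12$, $B_t$ is $\sqrt t$ times a fixed standard Gaussian noise, and (2) is the probability flow ODE $\dot Z=(b+Z/t)/2$. The output is $Z_t/t$ for large $t$. On a finite set $S$ with $b=m_S$, both samplers are exact: $Z_t$ has the law of $Y_t|_S$ for every $t$ (Song et al., 2021; Montanari, 2023).

**Definition 4 (Sliding-Window Sampler).** Let $R\ge0$, and let $a_t$ be a probability vector on $\Lambda_R$ that depends measurably on $t$. The *sliding-window sampler* of $X$ is the solution of (2) on $\mathbb Z^d$ with
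$$b(t,z)(v)=\sum_{u\in\Lambda_R}a_t(u)\;m_{\Lambda_R}\big(t,\,z(v-u+\cdot)|_{\Lambda_R}\big)(u).\tag{3}$$

Thus $a_t(u)$ is the weight of the window in which the pixel occupies position $u$. For regular $X$, the drift is Lipschitz and has finite range. Picard iteration for $Z_t/t^p$ gives a unique solution with $\sup_{v,\,0<t\le T}t^{-p}\,\mathbb E|Z_t(v)|<\infty$ for all $T$. This solution is an equivariant function of the noise.

### 3.3 Separation Theorem

We write $Z^{(1)}$ for the first channel of $Z$.

**Theorem 5 (Separation Theorem).** *Let $d\ge1$ and $0<\varepsilon<1$. There is a regular stationary field $X=(\xi,G)$ on $\mathbb Z^d$, with a $\pm1$-valued channel $\xi$ and a Gaussian channel $G$, that has the following properties.*

1. *$X$ is a factor of i.i.d., and hence generatable.*
2. *$\bar d(\xi,\mathsf w)\ge1-\varepsilon$.*
3. *For the sliding-window samplers of $X$ with radius $R$, put*
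$$e(R)=\sup_{a,\,p}\ \limsup_{t\to\infty}\ \bar d\big(Z^{(1)}_t/t,\ \mathsf w\big).$$
*Then $e(R)\le\varepsilon$ for every $R\ge0$, and $e(R)\to0$ as $R\to\infty$.*

*In particular, every sliding-window sampler of $X$ satisfies*
$$\liminf_{t\to\infty}\bar d(Z_t/t,\,X)\ge1-2\varepsilon.$$

The proof is in Appendix B. Coin tosses independent of $\xi$ have error exactly $1$. On the first channel, therefore, no window size does appreciably better than ignoring the data, although the excess loss in Proposition 3 tends to zero.

**Mechanism of the Failure.** A window of radius $R$ contains pairs of pixels at a distance $L$ between $R$ and $2R$. However, no pixel has both of its partners $v\pm Le_1$ in one window. To first order, the sampler produces at most half of a weak correlation at lag $L$, while each window has enough pairs to detect the deficit.

Our channel $G$ has weak correlations at a geometric sequence of lags. The channel $\xi$ is highly structured, except near rare places where an empirical correlation of $G$ is atypical. There it is white noise. Shortly after sampling begins, almost every window concludes from the sampler's own error that it lies in such a place. The sampler then produces white noise, which gives no reason to revise that conclusion.

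**Applicable Cases.** The weight $a_t=\delta_0$ gives the optimal CNN denoiser of Proposition 3. Uniform weights give overlap averaging. Tapered, one-sided and time-dependent weights are also covered, all by the same field.

Property 3 also holds on a periodic image of any side greater than $4R$. A window embeds isometrically in such a torus, and the proof is unchanged when distances are measured there. The failure thus appears already on images about twice as wide as the window.

**Inapplicable Cases.** Each sampler in the theorem uses one window size. We do not treat sizes that change during sampling, mixtures of sizes, or global attention. The theorem also concerns the exact minimizer of the loss. A network that underfits rare events may behave differently.

**Remark on the Distance.** The failure does not depend on the strength of $\bar d$. As $R\to\infty$, the output on each fixed window tends to white noise, whereas $\xi$ is not white noise. Hence even the statistics of a fixed finite window converge to the wrong limit.

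## 4 Universal Approximation by Partitioned Diffusion

The obstruction disappears if windows do not overlap and are kept fixed during sampling. To preserve equivariance, we use a random partition in the style of Calinescu et al. (2005).

**Definition 6 (Partitioned Sampler).** Give the sites independent uniform labels in $[0,1]$. Let each $v$ point to the site with the largest label in $v+\Lambda_R$. Sites with the same pointer form a cell. The *partitioned sampler* runs (2) on each cell $S$ with $b=m_S$.

Its denoiser is an equivariant function of the state and the labels, with receptive field $\Lambda_{3R}$. By exactness on finite sets, its output converges in $\bar d$, as $t\to\infty$, to a field $X^{[R]}$. Given the partition, the cells of $X^{[R]}$ are independent, and each has the correct marginal law.

**Theorem 7 (Universality of Partitioned Diffusion).** *For a regular stationary field $X$, we have $\bar d(X^{[R]},X)\to0$ if and only if $X$ is generatable.*

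The proof, in Appendix C, follows the idea of almost block independence (Shields, 1979). The field of Theorem 5 is therefore recovered by partitioned diffusion. Local posterior means contain enough information, and the failure comes from combining them by sliding.

## 5 Conclusion

We have shown that optimal denoisers on sliding windows do not give a universal generative model for stationary fields. One generatable field defeats every window size, every averaging rule of the form (3), and both standard samplers. A fixed random partition recovers the whole generatable class.

Two questions remain. Our field has weak dependence at infinitely many scales, and we do not know whether a field with finite dependence range can cause the same failure. We also do not know whether a window that shrinks during sampling restores universality.

## A Proof of Proposition 2

Let $X=F[\zeta]$. By martingale convergence, $F_0$ is an $L^1$-limit of functions of finitely many coordinates. Networks with one hidden layer and a bounded nonconstant activation are dense in $L^1$ of every finite measure on a Euclidean space (Hornik, 1991). A difference of two shifted ReLUs is such an activation. Hence, for every $\eta>0$, some ReLU network $\Phi_0$ on a finite window satisfies $\mathbb E|F_0[\zeta]-\Phi_0[\zeta]|<\eta$.

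Let $\Phi$ be the CNN obtained from $\Phi_0$ by (1). The pair $(F[\zeta],\Phi[\zeta])$ is jointly stationary, so $\bar d(X,\Phi[\zeta])<\eta$. ∎

## B Proof of Separation Theorem

Put $\theta=\varepsilon/4$ and $k=64d(3d+4)$. We will choose a small absolute constant $\alpha$, then integers $L_0$ and $q$ depending on $d$ and $\varepsilon$, and finally a spacing $M$.

Positive constants $c,C$ and the meaning of "large $R$" may depend on $d$, $\varepsilon$ and a time horizon $T$. They never depend on $M$, $a$ or $p$.

### B.1 Construction of the Field

**A matrix norm.** For a matrix $P$ indexed by a subset of $\mathbb Z^d$, put
$$P^*(w)=\sup_{u-v=w}|P(u,v)|,\qquad \|P\|_*=\sum_wP^*(w)+\sup_w|w|^{1/8}P^*(w).$$
The function $(PP')^*$ is bounded by the convolution of $P^*$ and $P'^*$, and $|w|^{1/8}$ is subadditive. Hence $\|PP'\|_*\le\|P\|_*\|P'\|_*$. The norm is invariant under transposition, does not increase under restriction, and dominates the operator norms on $\ell^2$ and $\ell^\infty$. Moreover, $\|I\|_*=1$ and
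$$|P(u,v)|\le|u-v|^{-1/8}\|P\|_*\qquad(u\ne v).\tag{4}$$

**The Gaussian channel.** Let $\mathcal L=\{8\cdot2^j,\,12\cdot2^j:j\ge0\}$ and $\rho_L=\alpha L^{-1/8}$. Put $\Gamma(u,v)=\rho_L$ if $u-v=\pm Le_1$ with $L\in\mathcal L$, and $\Gamma(u,v)=0$ otherwise. Then $\|\Gamma\|_*=O(\alpha)$. We take $\alpha$ small enough that $\|\Gamma\|_*\le1/2$ and Lemma 10 below holds. Define
$$G=(I+\Gamma)^{1/2}\zeta.$$
The square root is a summable convolution, and each $G_v$ has variance one.

For $L\in\mathcal L$, let $S_L(v)$ be the average of $G_{v+u-Le_1/2}\,G_{v+u+Le_1/2}$ over $u\in\Lambda_{\lfloor L/8\rfloor}$. Its mean is $\rho_L$. We call $v$ *anomalous at scale $L$* if $|S_L(v)-\rho_L|>L^{-3/8}$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that a standard Gaussian vector $g$ satisfies
$$\mathbb P\big(|g^\top Pg-\operatorname{tr}P|\ge x\big)\le2\exp\big(-c\min\{x^2/\|P\|_F^2,\ x/\|P\|_{\rm op}\}\big).$$
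The statistic $S_L(0)$ averages over $n\ge L/8$ disjoint pairs. Its matrix has operator norm and squared Frobenius norm at most $1/n$. Under any centered Gaussian law whose covariance has operator norm at most $2$, we therefore have
$$\mathbb P\big(|S_L(0)-\mathbb ES_L(0)|\ge L^{-3/8}\big)\le2e^{-cL^{1/4}}.\tag{5}$$

Let the *erased set* $\mathcal E$ be the union of $v+\Lambda_L$ over all $L\in\mathcal L$ with $L\ge L_0$ and all $v$ anomalous at scale $L$. By (5), we can choose $L_0\ge8$ such that
$$\mathbb P(0\in\mathcal E)\le\sum_{L\ge L_0}2(2L+1)^de^{-cL^{1/4}}\le\theta.$$

**A structured binary field.** For $0\le i<k$ and $v\in\mathbb Z^d$, take a uniform label $U^i_v\in[0,1]$ and a uniform sign $\sigma^i_v$. All are independent of each other and of $G$. Let $\pi_i(v)$ be the site with the largest label $U^i$ in $\{v+jMq^ie_1:0\le j<q\}$, and put
$$A_v=\prod_{i=0}^{k-1}\sigma^i_{\pi_i(v)}.$$
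We call $v$ and $v'$ *neighbors of type $i$* if $v-v'=jMq^ie_1$ with $0<|j|<q$. The type of a pair is unique. The resulting graph has degree at most $D=2kq$, whatever $M$ is. We write $x^S=\prod_{v\in S}x_v$.

**Lemma 8.** *(a) If $S$ is finite and $\mathbb EA^S\ne0$, then every $v\in S$ has at least $k$ neighbors in $S$. (b) For large $q$, independently of $M$, we have $\bar d(A,\mathsf w)\ge1-2\theta$.*

*Proof.* (a) If $v$ has fewer than $k$ neighbors in $S$, it has none of some type $i$. Given the labels, the sign $\sigma^i_{\pi_i(v)}$ then occurs exactly once in $A^S$. Hence $\mathbb EA^S=0$.

(b) The pointers $\pi_i(v)$ and $\pi_i(v+Mq^ie_1)$ differ with probability $2/(q+1)$. The corresponding signs thus differ with probability $1/(q+1)$. On a large box, the $i$th factor of $A$ is determined by a boundary layer and the indicators of these changes. So the entropy per site of $A$ is at most $kH_2(1/(q+1))$, where $H_2$ is the binary entropy in bits.

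Suppose that a stationary coupling of $A$ with white noise has disagreement probability $r$. The white noise is determined by $A$ and the disagreement indicators, so
$$1\le kH_2(1/(q+1))+H_2(r).$$
For large $q$, this forces $r\ge1/2-\theta$. The cost of the coupling is $2r$. ∎

**The binary channel.** Fix such a $q$. Mark each site independently with probability $\theta$. Let $\xi_v$ be a fresh uniform sign if $v$ is marked or lies in $\mathcal E$, and let $\xi_v=A_v$ otherwise.

The field $X=(\xi,G)$ is a factor of i.i.d., so property 1 follows from Proposition 2. Since $\mathbb P(\xi_0\ne A_0)\le\theta$, Lemma 8(b) gives $\bar d(\xi,\mathsf w)\ge1-4\theta$. This is property 2.

### B.2 Comparison with a Reference Field

Let $X^0$ have white noise in its first channel and an independent copy of $G$ in its second. Fix a finite set $\Lambda$ with $N$ sites, and write $m$ and $m^0$ for the posterior means of $X$ and $X^0$ on $\Lambda$. Put $\Sigma=I+\Gamma_\Lambda$, where $\Gamma_\Lambda$ is the restriction of $\Gamma$, and put $\tau=t/(1+t)$. Then
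$$m^0(t,y)=\big(\tanh y^{(1)},\,K_ty^{(2)}\big),\qquad K_t=\Sigma(I+t\Sigma)^{-1}=\frac{I}{1+t}+\frac{\Gamma_\Lambda(I+\tau\Gamma_\Lambda)^{-1}}{(1+t)^2}.\tag{6}$$
In particular, $m^0$ is $2$-Lipschitz in the maximum norm.

Let $\mathbb P^0_y$ be the reference posterior, at time $t$, of the signs $x\in\{\pm1\}^\Lambda$ and the entire field $G$. Under it, the signs are independent of each other and of $G$, and $G|_\Lambda$ is Gaussian with covariance $K_t$. Its coordinate variances are at most one.

The true prior has the following density with respect to the reference prior:
$$f(G,x)=2^N\,\mathbb P(\xi|_\Lambda=x\mid G)=\sum_{S\subset\Lambda}\mathbf 1_{\{S\cap\mathcal E=\emptyset\}}(1-\theta)^{\#S}\,\mathbb E[A^S]\,x^S.\tag{7}$$
The two models have the same likelihood. With $V=(x,G|_\Lambda)$, Bayes' rule gives
$$m(t,y)-m^0(t,y)=\frac{\mathbb E^0_y\big[(V-m^0(t,y))(f-1)\big]}{\mathbb E^0_y[f]}.\tag{8}$$

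**Lemma 9.** *Put $h=\frac12\log(2/\theta)$. The following hold for all $t$ and $y$.*

*(a) $|m-m^0|\le C\sqrt N$, and the entries of the true posterior covariance are bounded by $CN$. In particular, $X$ is regular.*

*(b) The first channel of $m(t,y)(u)$ lies between $\tanh(y^{(1)}_u-h)$ and $\tanh(y^{(1)}_u+h)$.*

*(c) If $\Lambda=\Lambda_R$ and $2R<M$, then $m=m^0$.*

*Proof.* Because of the marks, each value of $\xi_u$ has probability at least $\theta/2$ given $G$ and all other signs. Its conditional log-odds therefore lie in $[-2h,2h]$. The observation adds $2y^{(1)}_u$ to them, and averaging gives (b).

The same bound gives $\theta^N\le f\le2^N$. Hence the true posterior $\mathbb P_y$ has density at most $(2/\theta)^N$ with respect to $\mathbb P^0_y$. Put $G^\circ=G|_\Lambda-K_ty^{(2)}$. By Jensen's inequality,
$$\mathbb E_y(G^\circ_u)^2\le4\log\mathbb E_ye^{(G^\circ_u)^2/4}\le4\log\big(\sqrt2\,(2/\theta)^N\big)\le CN.$$
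The signs are bounded, so (a) follows from the Cauchy–Schwarz inequality.

In case (c), no two sites of $\Lambda$ are neighbors. Lemma 8(a) and (7) give $f=1$. ∎

From now on, $\Lambda=\Lambda_R$. Let $b^0$ and $Z^0$ be the drift and the sliding-window sampler of $X^0$, with the same weights and noise as $Z$. The two channels of $Z^0$ are independent.

The first channel of $b^0(t,z)(v)$ is $\tanh z^{(1)}(v)$, the exact denoiser of a single uniform sign. Hence the coordinates of the first channel of $Z^0_t$ are independent, each with the law of $t\sigma+W_t$ for a uniform sign $\sigma$. The second channel is a centered stationary Gaussian field.

### B.3 Anomalies Produced by the Reference Sampler

For $R\ge L_0$, let $L$ be the least element of $\mathcal L$ that exceeds $R$. Then $L\le3R/2$. The statistic $S_L(0)$ reads only sites within distance $5L/8\le R$ of the origin, so it is a function of $G|_\Lambda$.

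Let $\mathcal H$ be the event that the origin is not anomalous at scale $L$. Outside $\mathcal H$, the whole window is erased. Hence
$$f=1\quad\text{outside }\mathcal H.\tag{9}$$

**Lemma 10.** *Let $\alpha$ be a sufficiently small absolute constant, and let $y=Z^0_t|_\Lambda$. For large $R$ and all $t\ge R^{-1/16}$,*
$$\mathbb E\,\mathbb P^0_y(\mathcal H)\le2e^{-cR^{1/4}}.$$

*Proof.* In this proof, $O(\cdot)$ has absolute constants and refers to $\|\cdot\|_*$ for matrices.

First, we compute the drift. For a matrix $P$ on $\Lambda$, extended by zero, the averaging in (3) produces the convolution matrix
$$(v,v')\mapsto\sum_ua_t(u)\,P(u,u+v'-v).$$
This operation preserves the identity and does not increase $\|\cdot\|_*$. By (6), the second channel of $b^0$ is multiplication by $(1+t)^{-1}I+(1+t)^{-2}F_t$. Here $F_t=O(\alpha)$ is a convolution that equals the average of $\Gamma_\Lambda$ up to $O(\alpha^2)$.

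Put $\bar F_t=(F_t+F_t^\top)/2$. Since $L>R$, at most one of $u\pm Le_1$ lies in $\Lambda$. Together with (4), this gives
$$\bar F_t(0,Le_1)\le\frac{\rho_L}2\sum_ua_t(u)\big(\mathbf 1_{\{u+Le_1\in\Lambda\}}+\mathbf 1_{\{u-Le_1\in\Lambda\}}\big)+O(\alpha^2L^{-1/8})\le\rho_L\big(\tfrac12+O(\alpha)\big).\tag{10}$$

Next, we compute the covariance $Q_t$ of the second channel of $Z^0_t$. Put $J_{s,t}=\int_s^t(1+r)^{-2}\bar F_r\,dr$, so that $J_{s,t}=O(\alpha\tau)$. Convolutions commute, and solving the linear equation (2) gives
$$Q_t=\int_0^t\Big(\frac{1+t}{1+s}\Big)^2e^{2J_{s,t}}\,ds\quad(p=0),\qquad Q_t=t(1+t)\,e^{J_{0,t}}\quad(p=\tfrac12).$$
We expand the exponentials. In both cases, the constant term is $t(1+t)I$. The linear term integrates $\bar F_r$ against a nonnegative weight. Its total mass is $(1+t)^2\tau^2=t^2$ in the first case and $t(1+t)\tau=t^2$ in the second. The remainder is $O(t(1+t)\alpha^2\tau^2)$. Thus
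$$Q_t=t(1+t)I+t^2\tilde F+O(\alpha^2t^2),$$
where $\tilde F$ is an average of the matrices $\bar F_r$. In particular, $\tilde F=O(\alpha)$, and $\tilde F$ satisfies the final bound in (10).

Lastly, draw $y$ and then draw $G$ from $\mathbb P^0_y$. The vector $G|_\Lambda$ is centered Gaussian with covariance $\tilde\Sigma=K_t+K_t(Q_t)_\Lambda K_t$. Replacing $(Q_t)_\Lambda$ by the true observation covariance $t(1+t)I+t^2\Gamma_\Lambda$ would give $\Sigma$. Since $K_t=(I+O(\alpha))/(1+t)$, we obtain
$$\tilde\Sigma=\Sigma+\tau^2\big(\tilde F_\Lambda-\Gamma_\Lambda+O(\alpha^2)\big).$$
For small $\alpha$, we have $\|\tilde\Sigma\|_{\rm op}\le2$. By (4) and (10), every entry of $\tilde\Sigma$ at lag $Le_1$ is at most $\rho_L(1-\tau^2/4)$.

Since $\tau\ge R^{-1/16}/2$, the mean of $S_L(0)$ lies below $\rho_L$ by at least $\alpha L^{-1/4}/16$. This exceeds $2L^{-3/8}$ for large $R$. The event $\mathcal H$ then requires a deviation of at least $L^{-3/8}$ from the mean, and (5) completes the proof. ∎

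### B.4 Agreement of the Denoisers

We show that the two denoisers nearly agree in a neighborhood of the reference trajectory. Define
$$\Delta(t,y)=\sup_{|w|\le1/N}\big|m(t,y+w)-m^0(t,y+w)\big|.$$
By Lemma 9(a), we always have $\Delta\le C\sqrt N$.

**Lemma 11.** *For large $R$ and all $t>0$, we have $\mathbb E\,\Delta(t,Z^0_t|_\Lambda)\le CN^{-3d-3}$.*

*Proof.* Write $y=Z^0_t|_\Lambda$.

**Early times, $t\le R^{-1/16}$.** Put $\eta=R^{-1/64}$. By the Gaussian tail bound, $|y^{(1)}|+1/N\le\eta$ except with probability $2Ne^{-cR^{1/32}}$. The exceptional event contributes less than any power of $1/N$ to the expectation. Outside it, fix $y'=y+w$ with $|w|\le1/N$.

Let $\mathcal S$ be the family of nonempty $S\subset\Lambda$ with $\mathbb EA^S\ne0$. By Lemma 8(a), every connected component of such a set has more than $k$ sites. There are at most $ND^{2s}$ connected subsets of size $s$, because each is traced by a walk around a spanning tree. For large $R$, it follows that
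$$\beta:=\sum_{S\in\mathcal S}\eta^{\#S}\le\exp\Big(N\sum_{s>k}(D^2\eta)^s\Big)-1\le CN\eta^{k+1}\le\tfrac12.$$
Under $\mathbb P^0_{y'}$, the signs are independent and their means have absolute value at most $\eta$. Hence (7) gives, for every $G$ and $u$,
$$\big|\mathbb E^0_{y'}[f-1\mid G]\big|\le\beta,\qquad\big|\mathbb E^0_{y'}\big[(x_u-\mathbb E^0_{y'}x_u)(f-1)\mid G\big]\big|\le\beta/\eta.$$
The denominator of (8) is therefore at least $1/2$. The numerator is at most $\beta/\eta$ in a sign coordinate. It is at most $\beta$ in a Gaussian coordinate, whose variance is at most one. By the choice of $k$,
$$\Delta\le CN\eta^k=CNR^{-d(3d+4)}\le CN^{-3d-3}.$$

**Late times, $t\ge R^{-1/16}$.** Put $G^\circ=G|_\Lambda-K_ty^{(2)}$. The density of $\mathbb P^0_{y+w}$ with respect to $\mathbb P^0_y$ is proportional to $\exp\langle w,V-m^0(t,y)\rangle$. Its normalizing constant is at least one by Jensen's inequality. For $|w|\le1/N$, the density is therefore at most $\exp(2+\|G^\circ\|_1/N)$. We also have $|V-m^0(t,y+w)|\le2+\|G^\circ\|_1$. Define
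$$\Omega=(2+\|G^\circ\|_1)\,e^{2+\|G^\circ\|_1/N},\qquad\Theta=\mathbb E^0_y\big[\Omega\,(f+1)\mathbf 1_{\mathcal H}\big].$$
By (9), for every such $w$, the numerator of (8) at $y+w$ has norm at most $\Theta$, and the denominator is at least $1-\Theta$. Thus $\Delta\le2\Theta$ when $\Theta\le1/2$. Lemma 9(a) covers the other case, so $\Delta\le C\sqrt N\,\Theta$ always holds.

Now average over $y$. Its first channel has exactly the observation law of uniform signs and is independent of its second channel. After averaging, $x$ is therefore uniform and independent of $(G,y^{(2)})$. The uniform average of $f(G,\cdot)$ is one, while $\Omega\mathbf 1_{\mathcal H}$ depends only on $(G,y^{(2)})$. Hence
$$\mathbb E\Theta=2\,\mathbb E\,\mathbb E^0_y[\Omega\mathbf 1_{\mathcal H}].$$
The coordinates of $G^\circ$ are centered Gaussians with variance at most one. Convexity gives $\mathbb E^0_ye^{4\|G^\circ\|_1/N}\le C$ and $\mathbb E^0_y\|G^\circ\|_1^4\le CN^4$, so $\mathbb E^0_y\Omega^2\le CN^2$. The Cauchy–Schwarz inequality and Lemma 10 yield $\mathbb E\Theta\le CNe^{-cR^{1/4}}$, which suffices. ∎

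### B.5 Agreement of the Samplers

**Lemma 12.** *For every $T\ge1$,*
$$\gamma(R,T):=\sup_{M,\,a,\,p}\mathbb P\big(|Z_T(0)-Z^0_T(0)|>1\big)\longrightarrow0\qquad(R\to\infty).$$

*Proof.* By (3), (6) and Lemma 9, the drift $b^0$ is $2$-Lipschitz in the supremum norm. The drift $b$ is $\kappa$-Lipschitz with $\kappa\le CN^2$. Both have range $2R$, and $|b-b^0|\le C\sqrt N$.

Put $n=N^3$. Let $Z'$ solve (2) with the same noise, using $b$ at the sites of $\Lambda_{2Rn}$ and $b^0$ elsewhere. Picard iteration started at $Z^0$ shows that $(Z_t-Z^0_t)/t^p$ and $(Z'_t-Z^0_t)/t^p$ are bounded over all sites and $0<t\le T$. Gronwall's inequality, with the Lipschitz constant of $b^0$, then bounds both by $C\sqrt N$.

First, we compare $Z$ with $Z'$. Put $g_i(t)=t^{-p}\max_{v\in\Lambda_{2Ri}}|Z_t(v)-Z'_t(v)|$. For $i<n$, equation (2) gives $g_i(t)\le\kappa\int_0^tg_{i+1}(s)\,ds$. Iterating, we obtain
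$$g_0(T)\le C\sqrt N\,\frac{(\kappa T)^n}{n!}\le C\sqrt N\,(C/N)^{n}\longrightarrow0.\tag{11}$$

Next, we compare $Z'$ with $Z^0$. The function $\varphi(t)=\sup_v|Z'_t(v)-Z^0_t(v)|$ is continuous and vanishes at zero. Put
$$\Xi=\sum_{v\in\Lambda_{2Rn}}\int_0^Ts^{-p}\sum_{u\in\Lambda}a_s(u)\,\Delta\big(s,Z^0_s(v-u+\cdot)|_\Lambda\big)\,ds.$$
For $t\le T$, up to the first time at which $\varphi$ reaches $1/N$, we have
$$t^{-p}\varphi(t)\le\Xi+2\int_0^ts^{-p}\varphi(s)\,ds,$$
and hence $\varphi(t)\le T^pe^{2T}\Xi$. If $T^pe^{2T}\Xi<1/N$, continuity shows that $\varphi<1/N$ throughout $[0,T]$.

The box $\Lambda_{2Rn}$ has at most $CN^{3d+1}$ sites. Stationarity and Lemma 11 give $\mathbb E\Xi\le CN^{-2}$. By Markov's inequality, $\mathbb P(\varphi(T)\ge1/N)\le C/N$. Together with (11), this proves the lemma. ∎

### B.6 Completion of the Proof

It remains to control the times after $T$. Take $T>2h+4$, and let $\omega$ be the sign of the first channel of $Z^0_T$. Then $\omega$ has law $\mathsf w$ and is jointly stationary with $Z$. Put $z_t=\omega_0Z^{(1)}_t(0)$.

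By Chebyshev's inequality, the first channel of $Z^0_T(0)$ has absolute value at least $T/2$ except with probability $4/T$. Hence $z_T\ge T/2-1$ except with probability $\gamma(R,T)+4/T$.

By Lemma 9(b), $\omega_0b^{(1)}(t,Z_t)(0)\ge\tanh(z_t-h)$. This exceeds $1/2$ whenever $z_t\ge h+1$. Suppose that $z_T\ge T/2-1$.

- If $p=1/2$, then $\dot z_t\ge1/4$ for all $t\ge T$, so $z_t\to\infty$.
- If $p=0$, we compare with a Brownian motion with drift $1/2$. The conditional probability that $z$ ever returns to $h+1$ is at most $e^{h+2-T/2}$. If it does not return, then $z_t\to\infty$ almost surely.

When $z_t\to\infty$, the drift at the origin tends to $\omega_0$, and (2) gives $Z^{(1)}_t(0)/t\to\omega_0$. In all cases, $|Z^{(1)}_t(0)/t|\le1+|B_t(0)|/t$. Therefore
$$e(R)\le2\gamma(R,T)+8/T+2e^{h+2-T/2}.\tag{12}$$
Letting $R\to\infty$ and then $T\to\infty$ shows that $e(R)\to0$ for every choice of $M$.

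Now fix $T$ such that the last two terms of (12) sum to at most $\varepsilon/2$. By Lemma 12, there is an $R_0$, independent of $M$, such that $\gamma(R,T)\le\varepsilon/4$ for all $R>R_0$. Choose $M=2R_0+1$.

For $R>R_0$, (12) gives $e(R)\le\varepsilon$. For $R\le R_0$, Lemma 9(c) gives $Z=Z^0$, so (12) holds without its first term. This proves property 3.

Dropping a channel does not increase $\bar d$. The last assertion of Theorem 5 therefore follows from properties 2 and 3 by the triangle inequality. ∎

## C Proof of Universality of Partitioned Diffusion

The operation $X\mapsto X^{[R]}$, which fills the cells independently with the marginals of $X$, is defined for every stationary field. Applying it to a stationary coupling leaves the joint law at the origin unchanged. Hence
$$\bar d(X^{[R]},X'^{[R]})\le\bar d(X,X').\tag{13}$$

First, let $X'=\Phi[\zeta]$ for a CNN with receptive field $\Lambda_r$, and draw the partition independently of $\zeta$. For each cell $S$, let $\zeta^S$ agree with $\zeta$ on $S$ and consist of fresh noise elsewhere. Given the partition, the fields $\zeta^S$ are independent copies of $\zeta$. Filling each cell $S$ with $\Phi[\zeta^S]|_S$ gives a stationary coupling of $X'^{[R]}$ with $X'$.

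The two fields agree at the origin whenever $\Lambda_r$ lies in one cell. The sites $0$ and $u$ have different pointers with probability
$$\frac{\#\big(\Lambda_R\,\triangle\,(u+\Lambda_R)\big)}{\#\big(\Lambda_R\cup(u+\Lambda_R)\big)},$$
which tends to zero for each fixed $u$. Consequently,
$$\bar d(X'^{[R]},X')\le2\,\mathbb E|X'_0|\cdot\mathbb P(\Lambda_r\text{ meets two cells})\longrightarrow0.$$
By (13) and the triangle inequality, $\limsup_R\bar d(X^{[R]},X)\le2\bar d(X,X')$. If $X$ is generatable, the right-hand side can be made arbitrarily small.

Conversely, attach an independent copy of $X|_{\Lambda_R}$ to every site. Let a pixel $v$ with pointer $u$ read entry $v-u$ of the copy at $u$. This realizes $X^{[R]}$ as a factor of i.i.d., so it is generatable by Proposition 2. The generatable fields form a $\bar d$-closed set by definition. Hence $\bar d(X^{[R]},X)\to0$ implies that $X$ is generatable. ∎
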